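# Simpler Algorithms for Submodular Function Minimization and Maximum Submodular Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer and Iwata showed that a submodular function on $n$ elements can be minimized, and a maximum submodular flow computed, by combinatorial algorithms using $O(n^7)$ function evaluations and $O(n^8)$ arithmetic operations. We give a short, self-contained proof of this result.

Our algorithm is a push-relabel method in which a push moves one element of one linear ordering. It solves no linear system to find a direction, and it uses no scaling, contraction, or estimate of function values. Its only linear algebra is the usual Carathéodory reduction. A direct implementation takes $O(n^6)$ evaluations and $O(n^8)$ operations, and some bookkeeping lowers these to $O(n^5)$ and $O(n^6)$. Three runs yield a maximum submodular flow.

## 1. Introduction

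Let $V$ be a set of $n$ elements, called vertices. A function $f:2^V\to\mathbf R$ is *submodular* when

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq V).$$

In *submodular function minimization (SFM)*, one is given an oracle that evaluates $f$ and must find a set of least value. The *submodular flows* of Edmonds and Giles [4] are network flows whose net outflows are constrained by such a function.

Grötschel, Lovász, and Schrijver [11] solved SFM in strongly polynomial time with the ellipsoid method. Combinatorial solutions came from Schrijver [16] and from Iwata, Fleischer, and Fujishige [12], both building on Cunningham [1, 2]. Fleischer and Iwata [6] placed Schrijver's exchange subroutine in a push-relabel scheme. They obtained the bound $O(n^7\gamma+n^8)$, where $\gamma$ is the cost of an evaluation, for both SFM and maximum submodular flow. Vygen [17] later proved this bound for Schrijver's own algorithm, and Orlin [15] reached $O(n^5\gamma+n^6)$. Cutting plane methods are faster still [5].

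The known combinatorial proofs use one of two devices. Those of [6, 15, 16] form many modified orderings at once and solve a linear system to combine them into a useful direction. Those of [12, 13] run an approximate method, and become strongly polynomial through an outer loop that discovers implications between vertices and contracts their cycles. Kamiyama's recent $O(n^5\gamma+n^6)$ algorithm [14] is of the second kind. Unlike ours, it needs neither division nor convex combinations. In exchange, it works on the ideals of a changing partial order and rests on a majorization estimate for accumulated greedy vectors.

### Our Contributions

We show that both devices can be dropped. A push takes one vertex with positive excess and moves it behind the last vertex of smaller label in one ordering. The danger in so simple a step is that excess might circulate among vertices of equal label. To prevent this, each vertex pushes in the *worst* ordering in which it is out of place. Excess then travels down a fixed priority order until a bounded integer potential drops or a label rises. The analysis consists of four short lemmas, and it uses function values only through signs.

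The algorithm also returns an optimal base as a convex combination of greedy bases. A submodular flow can be read off this combination, so no second algorithm is needed. We thus obtain the SFM bound of [6, Section 3] and the maximum flow theorem [6, Theorem 4.2], as Theorems 3.5 and 4.2 below. The separate results of [6] on minimum cost flow are not treated here. Section 5, which is not needed for these two theorems, matches the running time of [14, 15].

Much of the framework is borrowed. Convex combinations of greedy bases are Cunningham's. Push and relabel come from Goldberg and Tarjan [10], by way of [9, 6]. Moving single vertices, and measuring progress by a maximum together with its multiplicity, appear in Schrijver [16]. The closest work is Orlin's [15], which assigns an ordering to each vertex, sums a potential over the vertices, and exploits gaps in the labels. Iwata and Orlin [13] modify one ordering at a time, with a weakly polynomial analysis of that procedure. What we add is a move and a selection rule under which single pushes are already strongly polynomial.

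## 2. Preliminaries

Subtracting a constant, we take $f(\emptyset)=0$. Arithmetic operations and comparisons have unit cost, as in [6]. Write $x(X)=\sum_{v\in X}x(v)$. A *base* is a vector $x\in\mathbf R^V$ with $x(X)\le f(X)$ for all $X\subseteq V$ and $x(V)=f(V)$. The bases form a convex set $\mathrm B(f)$.

For a linear ordering $L$ of $V$, the *greedy base* $y_L$ of Edmonds [3] is given by

$$y_L(v)=f(P\cup\{v\})-f(P),\qquad P=\{w\mid w\text{ precedes }v\text{ in }L\}.$$

By submodularity, this difference can only grow when $P$ shrinks.

**Lemma 2.1:** *Let $L$ be an ordering.*

*(a) We have $y_L(X)\le f(X)$ for all $X$, with equality if $X$ is a prefix of $L$. In particular, $y_L$ is a base.*

*(b) Let $L'$ arise from $L$ by moving a vertex $s$ later, past a set $J$ of vertices. Then $y_{L'}\ge y_L$ on $J$, and $y_{L'}=y_L$ outside $J\cup\{s\}$.*

*Proof.* (a) For each $v\in X$, replace $P$ by $P\cap X$. No term decreases, and the new terms telescope to $f(X)$. If $X$ is a prefix, no term changes.

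(b) Each vertex of $J$ loses the predecessor $s$. Vertices outside $J\cup\{s\}$ keep their predecessors. ∎

We store a base as

$$x=\sum_{L\in\mathcal L}\lambda_Ly_L,\qquad \lambda_L>0,\qquad \sum_{L\in\mathcal L}\lambda_L=1,\qquad |\mathcal L|\le n.$$

An ordering leaves $\mathcal L$ when its weight becomes zero. If an update makes $|\mathcal L|=n+1$, we *reduce* the combination. The $y_L$ lie in a hyperplane, so Gaussian elimination finds $\mu\ne0$ with $\sum\mu_L=0$ and $\sum\mu_Ly_L=0$. We subtract from $\lambda$ the largest multiple of $\mu$ that keeps it nonnegative. This preserves $x$, removes at least one ordering, and takes $O(n^3)$ operations.

## 3. Submodular Function Minimization

We look for the optimality certificate of Edmonds' min-max theorem [3]: a base $x$ and a set $W$ with

$$x(W)=f(W),\qquad x\le0\text{ on }W,\qquad x\ge0\text{ on }V\setminus W.\tag{3.1}$$

Such a set $W$ is a minimizer, because $f(X)\ge x(X)\ge x(W)=f(W)$ for every $X$.

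### 3.1. The Algorithm

Besides $x$, the algorithm keeps labels $d:V\to\{0,\dots,n\}$ with two invariants.

- **(I1)** If $v$ precedes $w$ in an ordering of $\mathcal L$, then $d(v)\le d(w)+1$.
- **(I2)** If $d(v)>0$, then $x(v)\ge0$.

It starts with one arbitrary ordering and $d=0$. A vertex $v$ is *active* if $x(v)>0$ and $d(v)<n$.

A vertex is *misplaced* in an ordering $L$ if some later vertex has a smaller label. Let $M(L)$ be the set of misplaced vertices. For $s\in M(L)$, let $L^s$ be obtained from $L$ by moving $s$ immediately behind the last vertex whose label is smaller than $d(s)$.

Call an ordering *worse* than another if it has more misplaced vertices, with ties broken lexicographically. The *current ordering* $C(v)$ is the worst ordering of $\mathcal L$ in which $v$ is misplaced. It is undefined if there is none.

The vertices that have a current ordering are totally ordered by *priority*:

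1. A larger label has higher priority.
2. For equal labels, a better current ordering has higher priority.
3. For equal labels and the same current ordering, the vertex that comes earlier in it has higher priority.

There are two operations.

**Relabel**$(s)$. Increase $d(s)$ by one.

**Push**$(s)$. Put $L=C(s)$. Let $\varepsilon$ be the largest number in $[0,\lambda_L]$ such that

$$x(s)+\varepsilon\bigl(y_{L^s}(s)-y_L(s)\bigr)\ge0.$$

Transfer weight $\varepsilon$ from $L$ to $L^s$, and reduce if necessary.

After Push$(s)$, either $x(s)=0$ or $L$ has left $\mathcal L$. Figure 1 shows the whole algorithm.

```
while some vertex is active:
    if some active vertex s has no current ordering:
        Relabel(s)
    else:
        Push(s) for the active vertex s of highest priority
choose k in {0,...,n} that is not the label of any vertex
return x and W = {v : d(v) < k}
```

*Figure 1: The algorithm. The number $k$ exists because there are only $n$ vertices.*

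### 3.2. Correctness and Complexity

**Lemma 3.1:** *Let $L$ satisfy* (I1), *let $s\in M(L)$, and let $J$ be the set of vertices that $s$ passes in forming $L^s$.*

*(a) Every $w\in J$ has either $d(w)<d(s)$, or $d(w)=d(s)$ and $w\in M(L)$.*

*(b) The ordering $L^s$ satisfies* (I1), *and $M(L^s)\subseteq M(L)\setminus\{s\}$.*

*Proof.* The last vertex $t$ of $J$ has $d(t)<d(s)$. Any other $w\in J$ precedes $t$, so $d(w)\le d(t)+1\le d(s)$. If $d(w)=d(s)$, then $t$ shows that $w$ is misplaced. This proves (a).

The only new precedences in $L^s$ put a vertex $w\in J$ before $s$. Since $d(w)\le d(s)$, they neither violate (I1) nor make any vertex misplaced. By the choice of $t$, the vertex $s$ is no longer misplaced. ∎

**Lemma 3.2:** *The invariants hold throughout, and the output satisfies* (3.1).

*Proof.* Both invariants hold at the start. Push$(s)$ preserves (I1) by Lemma 3.1(b). It preserves (I2) because $x(s)$ stays nonnegative and, by Lemma 2.1(b), no other coordinate decreases. Before Relabel$(s)$, we have $x(s)>0$, and no vertex that follows $s$ in an ordering of $\mathcal L$ has a smaller label. So this operation preserves both invariants too.

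At the end, labels in $W$ are at most $k-1$ and all others are at least $k+1$. By (I1), $W$ is a prefix of every ordering of $\mathcal L$, so $x(W)=f(W)$. Vertices of $W$ are inactive and have labels below $n$, so $x\le0$ on $W$. All other vertices have positive labels, so $x\ge0$ on them by (I2). ∎

To count the operations, put $e(v)=|M(C(v))|$. Let $c(v)$ be the number of orderings $L\in\mathcal L$ with $v\in M(L)$ and $|M(L)|=e(v)$. Both numbers are zero if $C(v)$ is undefined. Define

$$\Phi(v)=n\,e(v)+c(v),\qquad \Phi=\sum_{v\in V}\Phi(v).$$

Since $e(v)\le n-1$ and $c(v)\le n$, we have $0\le\Phi(v)\le n^2$. Initially $\Phi=0$.

**Lemma 3.3:** *A relabel increases $\Phi$ by at most $3n^2$. A push increases no $\Phi(v)$, and if it changes $C(v)$, then it decreases $\Phi(v)$.*

*Proof.* Relabel$(s)$ can add only $s$ to a set $M(L)$. Hence for $v\ne s$ it raises $e(v)$ by at most one, and $\Phi(v)$ by at most $2n$. It raises $\Phi(s)$ by at most $n^2$.

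Now consider Push$(s)$ with $L=C(s)$. Only $L^s$ can enter $\mathcal L$. If $v\in M(L^s)$, then Lemma 3.1(b) gives $v\in M(L)$ and

$$|M(L^s)|<|M(L)|\le e(v).$$

So a vertex without a current ordering does not acquire one. For any other vertex $v$, the orderings counted by $c(v)$ are neither joined nor displaced by $L^s$. If all of them stay in $\mathcal L$, then $C(v)$ and $\Phi(v)$ are unchanged. Otherwise either $e(v)$ is unchanged and $c(v)$ drops, or $e(v)$ drops. In both cases $\Phi(v)$ decreases, since $c(v)$ was at least $1$ and remains at most $n$. ∎

Call a push *neutral* if it leaves $\Phi$ unchanged.

**Lemma 3.4:** *At most $n$ consecutive operations are neutral pushes.*

*Proof.* Suppose Push$(s)$ is neutral. By Lemma 3.3, it changes no current ordering, and hence no priority. In particular $C(s)$ stays in $\mathcal L$, so $x(s)=0$ afterwards.

Suppose the next operation is Push$(w)$. We claim that $w$ has lower priority than $s$. If $w$ was already active, this follows from the choice of $s$. Otherwise $x(w)$ has increased, so $s$ passed $w$, by Lemma 2.1(b). Apply Lemma 3.1(a). If $d(w)<d(s)$, the claim holds. If not, then $d(w)=d(s)$ and $w$ is misplaced in $C(s)$. Thus either $C(w)$ is worse than $C(s)$, or $C(w)=C(s)$ and $w$ follows $s$ in this ordering. The claim holds again.

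A run of neutral pushes therefore visits vertices in strictly decreasing priority. ∎

There are at most $n^2$ relabels. By Lemma 3.3, at most $3n^4$ pushes are not neutral. By Lemma 3.4, there are $O(n^5)$ operations in all. Each needs at most one new greedy base, which costs $O(n)$ evaluations. Finding the current orderings and priorities from scratch, and reducing, take $O(n^3)$ arithmetic operations. We have proved the following.

**Theorem 3.5:** *For any real-valued submodular function given by an evaluation oracle, the algorithm finds a minimizer $W$ using $O(n^6)$ oracle calls and $O(n^8)$ arithmetic operations. It also finds a base $x$ satisfying* (3.1), *as a convex combination of at most $n$ greedy bases.*

For rational $f$, the numbers stay of polynomial size. Indeed, each transfer or reduction multiplies $\lambda$ by a rational matrix whose size is polynomial in $n$ and the size of the function values, and there are polynomially many such steps.

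## 4. Maximum Submodular Flow

Let $G=(V,E)$ be a directed graph without loops or parallel arcs, with bounds $l\le u$ in $\mathbf R^E$. Let $f$ be submodular with $f(\emptyset)=f(V)=0$. Write $\Delta^+X$ and $\Delta^-X$ for the sets of arcs leaving and entering $X$, and put $\partial\varphi(X)=\varphi(\Delta^+X)-\varphi(\Delta^-X)$. A *submodular flow* is a vector $\varphi$ with $l\le\varphi\le u$ and $\partial\varphi\in\mathrm B(f)$. It is *maximum* if it maximizes $\varphi(a^*)$ for a specified arc $a^*=(s^*,t^*)$.

Consider

$$g(X)=f(X)+u(\Delta^-X)-l(\Delta^+X).$$

This function is submodular, being the sum of $f$, the cut function $(u-l)(\Delta^-X)$, and the modular function $-\partial l(X)$. Also $g(\emptyset)=g(V)=0$.

The criterion in the next lemma is Frank's [7], and [6] credits him with testing it by SFM. We believe the averaging of flows in the proof to be known as well (cf. the survey [8]), and claim no novelty for it.

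**Lemma 4.1:** *A submodular flow exists if and only if $g\ge0$. One run of the algorithm on $g$ yields either such a flow or a set $W$ with $g(W)<0$.*

*Proof.* Any submodular flow $\varphi$ gives $g(X)\ge f(X)-\partial\varphi(X)\ge0$ for all $X$.

For an ordering $L$, let $\varphi_L(a)=l(a)$ if the tail of $a$ precedes its head, and $\varphi_L(a)=u(a)$ otherwise. Every prefix $X$ of $L$ satisfies $g(X)=f(X)-\partial\varphi_L(X)$. The greedy base of $g$ for $L$ is therefore

$$y_L-\partial\varphi_L,\tag{4.1}$$

where $y_L$ is that of $f$.

Run the algorithm on $g$, obtaining $W$ and $x=\sum\lambda_L(y_L-\partial\varphi_L)$. If $g(W)$ is not negative, then $g(W)=g(\emptyset)=0$. Hence $x(W)=x(V\setminus W)=0$, and the signs in (3.1) force $x=0$. Now $\varphi=\sum\lambda_L\varphi_L$ lies between $l$ and $u$, and $\partial\varphi=\sum\lambda_Ly_L\in\mathrm B(f)$. ∎

Suppose the first run finds a flow. Raising $l(a^*)$ by $\delta$ lowers $g(X)$ by $\delta$ when $a^*$ leaves $X$, and changes no other value. By Lemma 4.1, the largest increase that preserves feasibility is

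$$\delta=\min\Bigl\{u(a^*)-l(a^*),\ \min\{g(X)\mid s^*\in X\subseteq V\setminus\{t^*\}\}\Bigr\}.$$

A second run computes $\delta$ by minimizing $Y\mapsto g(Y\cup\{s^*\})-g(\{s^*\})$ over subsets of $V\setminus\{s^*,t^*\}$. A third run, with $l(a^*)$ raised by $\delta$, returns a maximum flow. By (4.1), every greedy base in these runs costs $O(n)$ evaluations of $f$ and $O(n^2)$ arithmetic operations.

**Theorem 4.2:** *A combinatorial algorithm computes a maximum submodular flow, or shows that no submodular flow exists, using $O(n^6)$ evaluations of $f$ and $O(n^8)$ arithmetic operations.*

**Infinite bounds.** These can be allowed too. Let $K$ be the sum of all $|f(\{v\})|$ and the absolute values of all finite bounds. Since $-f(V\setminus X)\le f(X)\le\sum_{v\in X}f(\{v\})$, the finite terms of any $g(X)$ total at most $K$ in absolute value. Fix both bounds of $a^*$ at a value $\tau\in[l(a^*),u(a^*)]$. Replacing the infinite bounds by $\pm N$, for any $N\ge K+|\tau|$, then does not affect whether $g\ge0$. By Lemma 4.1, the feasible values of $\varphi(a^*)$ thus form an interval, possibly empty, whose finite endpoints lie in $[-K,K]$. So we may solve the problem with $N=2K+1$. This preserves feasibility and any finite optimum, and the new optimum exceeds $K$ exactly when the original problem is unbounded.

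## 5. A Faster Implementation

Most pushes reuse an ordering that has already been computed. To take advantage of this, let $\mathcal L$ grow, and reduce it to at most $n$ members only when it exceeds $3n$. Such a reduction takes $O(n^3)$ operations: one Gaussian elimination followed by $O(n)$ pivots [1]. With $\Phi(v)=3n\,e(v)+c(v)$, the analysis of Section 3 changes only in its constants. There are $O(n^5)$ pushes, and the total decrease of $\Phi$ is $O(n^4)$.

For each vertex $v$ that has a current ordering, keep a *record* containing $C(v)$, the ordering $C(v)^v$, and the greedy base of the latter. Keep the records sorted by priority. The record of $v$ needs renewal only after a relabel or when $C(v)$ leaves $\mathcal L$, and in the second case $\Phi(v)$ drops. Hence there are $O(n^4)$ renewals. Each takes $O(n)$ evaluations and $O(n^2)$ operations, also in the setting of Section 4.

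Between successive reductions, more than $2n$ distinct orderings enter $\mathcal L$. Each comes from a record, and at most $n$ records exist at a time, so more than $n$ renewals occur. Thus there are $O(n^3)$ reductions, costing $O(n^6)$ in total.

Orderings leave $\mathcal L$ only in reductions and in pushes that are not neutral, so they enter and leave $O(n^4)$ times. At each such event and each relabel, $O(n^2)$ operations suffice to update the sets $M(L)$ and the links from the records to $\mathcal L$. The remaining work of a push is to select $s$ and update $x$ and two weights, which takes $O(n)$ operations.

**Theorem 5.1:** *The problems of Theorems 3.5 and 4.2 can be solved with $O(n^5)$ evaluations of $f$ and $O(n^6)$ arithmetic operations.*

## References

[1] W. H. Cunningham. Testing membership in matroid polyhedra. *J. Combin. Theory B*, 36:161–188, 1984.

[2] W. H. Cunningham. On submodular function minimization. *Combinatorica*, 5:185–192, 1985.

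[3] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, pages 69–87. Gordon and Breach, 1970.

[4] J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Ann. Discrete Math.*, 1:185–204, 1977.

[5] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

[6] L. Fleischer and S. Iwata. Improved algorithms for submodular function minimization and submodular flow. In *Proc. 32nd ACM Symposium on Theory of Computing*, pages 107–116, 2000.

[7] A. Frank. Finding feasible vectors of Edmonds–Giles polyhedra. *J. Combin. Theory B*, 36:221–239, 1984.

[8] S. Fujishige and S. Iwata. Algorithms for submodular flows. *IEICE Trans. Inf. Syst.*, E83-D:322–329, 2000.

[9] S. Fujishige and X. Zhang. New algorithms for the intersection problem of submodular systems. *Japan J. Indust. Appl. Math.*, 9:369–382, 1992.

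[10] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum flow problem. *J. ACM*, 35:921–940, 1988.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 48:761–777, 2001.

[13] S. Iwata and J. B. Orlin. A simple combinatorial algorithm for submodular function minimization. In *Proc. 20th ACM-SIAM Symposium on Discrete Algorithms*, pages 1230–1237, 2009.

[14] N. Kamiyama. A fully combinatorial submodular function minimization algorithm with priority updates. arXiv:2612.42215.

[15] J. B. Orlin. A faster strongly polynomial time algorithm for submodular function minimization. *Math. Programming*, 118:237–251, 2009.

[16] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory B*, 80:346–355, 2000.

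[17] J. Vygen. A note on Schrijver's submodular function minimization algorithm. *J. Combin. Theory B*, 88:399–402, 2003.
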